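# SF-DQN Revisited: A Counterexample and a Short Proof of the Corrected Convergence Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper concerns successor feature deep Q-networks (SF-DQN), which learn a Q-function as the product of a neural successor feature and a reward mapping. The main theorem of Zhang et al. (2024) asserts an error of order $\log^2T/T$ after $T$ iterations with a buffer of fixed size $N$. We show that this theorem is false as stated, so it cannot be proved at full strength. On two-state problems that meet its hypotheses, no algorithm beats $1/\sqrt{NT}$. We then give a short, self-contained proof of a corrected theorem. With a rescaled step size and a corrected initialization radius, the error is $O(1/T+\epsilon_{\max}/\sqrt{NT})$, where $\epsilon_{\max}$ bounds the Bellman noise. The original proof tacitly takes $\epsilon_{\max}=0$, and in that case we obtain its rate without the logarithms.

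## 1. Introduction

Reinforcement learning (RL) agents often face several tasks that differ only in their rewards. Successor features (SFs) exploit this by splitting the Q-function into a factor determined by the dynamics and the policy, and a factor determined by the reward (Dayan, 1993; Barreto et al., 2017). Guarantees for transfer require accurate SFs, so one needs to know how fast they are learned. Zhang et al. (2024), cited below as [Z], address this question for ReLU networks. Their main result, Theorem 1, concerns the first task and underlies their transfer results.

**Focus of this paper.** We look for a simple proof of that theorem. Since the statement is false, we disprove it and prove a corrected version. Remark 2 lists the changes.

**Contributions.**

**(C1) A counterexample.** The claimed rate fails for statistical reasons, whatever the constants, step sizes or replay scheme.

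**(C2) A short proof of the corrected theorem.** It covers Markovian data, a changing greedy policy and an arbitrary initial reward mapping. The buffer size does not depend on $T$.

**(C3) A version for several hidden layers.** The eigenvalue on which [Z] relies is zero for such networks. The same proof bounds the distance to a set of optimal weights.

### 1.1 Related Works

**Successor features with neural networks.** The closest work is [Z], which builds on Zhang et al. (2023). We know of no other proof of its theorem and of no earlier correction. Shrirao et al. (2026) prove asymptotic convergence for a different, full-gradient algorithm. From [Z] we keep the weighting of the error by the iteration number and the estimate of ReLU sign changes by an angle.

**Temporal difference (TD) learning.** The descent property in Lemma 4 goes back to Tsitsiklis and Van Roy (1997). It drives the finite-time analyses of linear TD by Bhandari et al. (2018) and Mitra (2024). Tian et al. (2023) combine it with the mean value theorem for neural networks. Square-root lower bounds for policy evaluation are known (Khamaru et al., 2020), as is the weakness of the step size $1/t$ (Korda and Prashanth, 2015). Our lower bound uses Le Cam's two-point method.

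**Stochastic approximation.** Lemma 1 is a known smoothness inequality (Rio, 2009; Ricard and Xu, 2016; Huang et al., 2020, Proposition 4.3), which Durmus et al. (2021) apply to linear stochastic approximation. Treating Markovian noise by the Poisson equation goes back to Métivier and Priouret (1984). Fehrman et al. (2020) study local convergence to a manifold of minima. We combine these tools and prove each in the form we need.

## 2. Preliminaries

We write $|\cdot|$ for the Euclidean norm and treat network weights as vectors.

**Markov decision process and successor feature.** Let $z=(s,a)$ be a state-action pair and $\gamma\in[0,1)$ the discount factor. The reward is $r=\phi(s,a,s')^\top w^\star$, where $\phi\in\mathbb R^d$ and $|\phi|\le\phi_{\max}$. Let $\pi^\star$ be a deterministic optimal policy, and let $\mu^\star$ be the stationary law of its chain. Its SF satisfies
$$\psi^\star(s,a)=\mathbb E_{s'|s,a}\big[\phi(s,a,s')+\gamma\psi^\star(s',\pi^\star(s'))\big].$$
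Thus $Q^\star=\psi^{\star\top}w^\star$ and $|\psi^\star|\le\phi_{\max}/(1-\gamma)$.

**Bellman noise.** For a transition from $z=(s,\pi^\star(s))$ to $z'=(s',\pi^\star(s'))$, put
$$\epsilon(s,s')=\psi^\star(z)-\phi(z,s')-\gamma\psi^\star(z').$$
Then $\mathbb E[\epsilon\mid s]=0$. Let $\epsilon_{\max}$ bound $|\epsilon|$ over the transitions that can occur.

**Neural network.** For features $x(z)\in\mathbb R^d$ with $|x(z)|\le1$, the network with $L$ hidden layers of width $K$ is
$$\psi(\theta;z)=V\sigma\big(W_L^\top\cdots\sigma(W_1^\top x(z))\big),\qquad\theta=(W_1,\dots,W_L).$$
Here $\sigma$ is the ReLU, and $V$ is fixed with columns of norm at most $1/K$. The proofs in [Z] use $V=\mathbf 1^\top/K$. Let $J(\theta;z)$ be the Jacobian in $\theta$, computed with $\sigma'(0)=0$.

## 3. Problem Formulation and Algorithm

**Problem formulation.** The learner observes transitions, together with $\phi$ and $r$. It estimates $Q^\star$ by $Q_t=\psi(\theta_t;\cdot)^\top w_t$.

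### 3.1 Successor Feature Deep Q-Network

Let $\pi_t$ be the greedy policy for $Q_t$, with a fixed rule for ties. At iteration $t$, the buffer $\mathcal D_t$ receives $N$ consecutive transitions under $\pi_t$, starting from any state. With $z=(s,\pi_t(s))$ and $z'=(s',\pi_t(s'))$, define
$$g_t(s,s')=J(\theta_t;z)^\top\big(\psi(\theta_t;z)-\phi(z,s')-\gamma\psi(\theta_t;z')\big).$$
The updates are
$$\theta_{t+1}=\theta_t-\frac{\eta_t}N\sum_{\mathcal D_t}g_t,\qquad w_{t+1}=w_t-\frac\kappa N\sum_{\mathcal D_t}(\phi^\top w_t-r)\phi .$$
This is Algorithm 1 of [Z] on the first task. The behavior policy is greedy as in its Assumption 3, and batches are averaged as in its concentration estimates.

## 4. Theoretical Results

### 4.1 Summary of Major Theoretical Findings

**Table 1. Important notations.**

| Symbol | Meaning |
|---|---|
| $\rho_1$ | Least eigenvalue of $\mathbb E_{\mu^\star}[J(\theta^\star;z)^\top J(\theta^\star;z)]$ |
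| $\rho_2$ | Positive lower bound on the eigenvalues of $\mathbb E[\phi\phi^\top]$ under the stationary laws of the behavior policies, as in [Z, Appendix F.3] |
| $\xi$ | $(1-\gamma)\rho_1/4$ |
| $p$ | $2+d\log q$, where $q^{-d}\le1$ is the allowed failure probability |

**(T1)** With Bellman noise and fixed $N$, the rate $\log^2T/T$ is impossible in general (Theorem 1).

**(T2)** SF-DQN attains $1/T+\epsilon_{\max}/\sqrt{NT}$ (Theorem 2).

**(T3)** In deep networks, the same rate holds for the distance to the optimal weights, under a nondegeneracy condition in the normal directions (Theorem 3).

### 4.2 Assumptions

We use the three assumptions of [Z].

**Assumption 1.** There are weights $\theta^\star$ with $\psi(\theta^\star;\cdot)=\psi^\star$.

[Z] phrases this as zero Bellman risk and uses it in the form above. As its definition of $\rho_1$ presupposes, $\psi(\cdot;z)$ is differentiable at $\theta^\star$ for $\mu^\star$-almost every $z$.

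**Assumption 2.** There are $\lambda>0$ and $\nu\in(0,1)$ such that the state kernel $P_t$ of each $\pi_t$ and its stationary law $\mu_t$ satisfy $\sup_s d_{TV}(P_t^k(s,\cdot),\mu_t)\le\lambda\nu^k$ for all $k$.

We set $\tau=1+\sum_{k\ge1}\min\{1,\lambda\nu^k\}$.

**Assumption 3.** There is $C>0$ such that, for all $t,s,a$,
$$|\pi_t(a|s)-\pi^\star(a|s)|\le C\big(|\theta_t-\theta^\star|+|w_t-w^\star|\big).$$

### 4.3 Main Theoretical Findings

#### 4.3.1 Failure of the original statement

Theorem 1 of [Z] adds three conditions to these assumptions:
$$|\theta_0-\theta^\star|\le\frac{(1-c_N)\rho_1}{K^2}|\theta^\star|,\qquad\eta_t=\frac1{t+1},\qquad N=\Omega(c_N^{-2}\rho_1^{-1}K^2L^2d\log q).$$
It concludes that, with probability at least $1-q^{-d}$,
$$|\theta_T-\theta^\star|\le\frac{C_1+C^\star|w_0-w^\star|}{(1-\gamma-c_N)(1-\gamma)\rho_1-C^\star}\cdot\frac{\log^2T}{T}.\tag{1}$$
The constants do not depend on $T$, and $C^\star$ is proportional to $C$. The theorem also claims geometric convergence of $w_T$ and the rate $\log^2T/T$ for $Q_T$.

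**Theorem 1 (Lower bound).** *There is a family of two-state problems with $d=K=L=\rho_1=1$ and $Q^\star\equiv\theta^\star$, satisfying Assumptions 1–3 for every $C>0$, with the following properties.*

1. *On one fixed problem, SF-DQN with $\theta_0=\theta^\star$, $w_0=w^\star$ and $\eta_t=1/(t+1)$ satisfies, for all fixed $A$ and $N$,*
$$\mathbb P\big(|\theta_T-\theta^\star|\le A\log^2T/T\big)\longrightarrow0 .$$
2. *For all $\gamma,N,T$, there are two problems with a common initialization, of relative error at most $1/(4\sqrt{NT})$, such that every estimator $\hat\theta$ based on $NT$ transitions satisfies, on at least one of them,*
$$\mathbb P\Big(|\hat\theta-\theta^\star|\ge\frac1{16(1-\gamma)\sqrt{NT}}\Big)>\frac13 .$$

**Remark 1 (Location of the gap).** The first display in the proof of Lemma 7 of [Z] applies the Bellman equation to each sampled transition. That equation holds only after averaging over $s'$, so this step discards $\epsilon$.

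#### 4.3.2 Convergence analysis of SF-DQN

Given $R>0$, let $G$ bound the operator norm of $J(\theta;z)$ for all $z$ and all $|\theta-\theta^\star|\le R$. Put
$$\omega=\sup_{|\theta-\theta^\star|\le R,\ |\alpha|=1}\mathbb E_{\mu^\star}\big|(J(\theta;z)-J(\theta^\star;z))\alpha\big| .$$
Call $R$ *admissible* if $4G\omega\le\xi$ and $2CR\le1$. The existence of such a radius needs no further assumption.

**Proposition 1 (Admissible radius).** *Suppose $\rho_1>0$. Then $L=1$, one can take $G=K^{-1/2}$, and every sufficiently small $R$ is admissible. If $x(z)$ is rotation invariant under $\mu^\star$, and $m$ is the least norm of a neuron of $\theta^\star$, then an admissible radius is*
$$R=\min\{\xi K^{3/2}m/4,\ 1/(2C)\}.\tag{2}$$

Fix $c_N\in(0,\rho_2)$ and $0<\kappa\le\phi_{\max}^{-2}$, and define
$$\beta=1-\kappa(\rho_2-c_N),\qquad\Psi=\frac{\phi_{\max}}{1-\gamma}+GR,\qquad C_w=\frac{6CG\Psi}{1-\beta},\qquad S=G\epsilon_{\max}\sqrt{\frac pN}.$$

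**Theorem 2 (Convergence of SF-DQN).** *Suppose Assumptions 1–3 hold, $\rho_1>0$, and $R$ is admissible. Take $\eta_t=\frac1{\xi(t+t_0+1)}$ with an integer $t_0\ge3G^4/\xi^2$. Suppose that*
$$N\ge\max\Big\{144\tau^2p,\ \frac{100\tau^2\phi_{\max}^4p}{c_N^2},\ \frac{8\tau G^2}\xi\Big\},\tag{3}$$
$$b:=|\theta_0-\theta^\star|+\frac{C_w|w_0-w^\star|}{\xi t_0}+\frac{2S}{\xi\sqrt{t_0}}\le\frac R6.\tag{4}$$
*Then for each $T\ge1$, with probability at least $1-q^{-d}$,*
$$|\theta_T-\theta^\star|\le\frac{3\big(\xi t_0|\theta_0-\theta^\star|+C_w|w_0-w^\star|\big)}{\xi(T+t_0)}+\frac{6G\epsilon_{\max}}\xi\sqrt{\frac p{NT}},\tag{5}$$
$$|w_T-w^\star|\le3\beta^T|w_0-w^\star|,\tag{6}$$
$$\sup_z|Q_T(z)-Q^\star(z)|\le G|w^\star|\,|\theta_T-\theta^\star|+\Psi|w_T-w^\star|.\tag{7}$$

If $|\theta_0-\theta^\star|<R/6$, then (4) holds for any $w_0$ once $t_0$ is large enough.

The proof in [Z] uses two conditions that its statement omits. One is $\epsilon_{\max}=0$, and the other is rotation invariance, in its Appendix H.1. Under these conditions we recover the form of (1) without logarithms.

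**Corollary 1 (The rate $1/T$).** *In Theorem 2, let $\epsilon_{\max}=0$, let $x(z)$ be rotation invariant under $\mu^\star$, and take $G=K^{-1/2}$ and $R$ from (2). Suppose $|\theta_0-\theta^\star|\le R/12$ and*
$$t_0=\big\lceil3G^4/\xi^2+12C_w|w_0-w^\star|/(\xi R)\big\rceil .$$
*Then (4) holds, and (5) gives*
$$|\theta_T-\theta^\star|\le\frac{m/\sqrt K+24C_w|w_0-w^\star|}{(1-\gamma)\rho_1}\cdot\frac1T .$$

**Remark 2 (Changes from the original statement).** Apart from the values of the constants, the differences are as follows.

- *Noise.* The last term of (5) is new. By Theorem 1, its dependence on $N$ and $T$ cannot be improved.
- *Step size.* We rescale $1/(t+1)$, as the proof in [Z] also does, and we shift it by $t_0$. Examples (a) and (b) in Appendix B show that both schedules in [Z] can fail even without noise.
- *Initialization.* The radius must depend on more than $\rho_1$, $K$ and $|\theta^\star|$, by example (c). For neurons of comparable norms, the first term of (2) has order $(1-\gamma)\rho_1K|\theta^\star|$. The cap $1/(2C)$ replaces the requirement in [Z] that $C$ be small.
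- *Reward mapping.* If $\phi_{\max}\le1$ and $\kappa=1/\phi_{\max}$, then $\beta$ is the factor in Lemma 8 of [Z], whose Theorem 1 drops $c_N$. Our bound also has a prefactor 3.
- *Buffer.* For $c_N<1-\gamma$, the buffer condition of [Z] implies (3) when $\tau$ and $\phi_{\max}$ are treated as constants.

#### 4.3.3 Networks with several hidden layers

By Proposition 1, $\rho_1=0$ whenever $L\ge2$, so (1) has no content for such networks. Defining $\rho_1$ layer by layer, as the appendix of [Z] does, does not rescue it, by example (d). We therefore measure the distance to a set.

Let $\mathcal M\ni\theta^\star$ be a closed set of weights that represent $\psi^\star$. Let $\bar\theta$ denote a point of $\mathcal M$ nearest to $\theta$.

**Theorem 3 (Any depth).** *Compute $G$ and $\omega$ on the ball of radius $2R$. Suppose that, for some $\rho\in(0,G^2]$ and all $|\theta-\theta^\star|\le R$,*
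$$\mathbb E_{\mu^\star}|J(\theta^\star;z)(\theta-\bar\theta)|^2\ge\rho|\theta-\bar\theta|^2.\tag{8}$$
*Replace $\rho_1$ by $\rho$, and strengthen (4) to $b\le\xi R/(21G^2)$. Then Theorem 2 holds with $\operatorname{dist}(\theta_T,\mathcal M)$ in place of $|\theta_T-\theta^\star|$.*

**Remark 3 (When the conditions hold).** Suppose $\mathcal M$ is a $C^1$ manifold near $\theta^\star$ whose tangent space there is the kernel of $\mathbb E_{\mu^\star}[J^\top J]$. The vector $\theta-\bar\theta$ is normal to $\mathcal M$, and normal spaces vary continuously. Hence (8) holds for small $R$ with any $\rho$ below the least nonzero eigenvalue. If $J(\cdot;z)$ is continuous at $\theta^\star$ for almost every $z$, then $\omega\to0$ as $R\to0$ by dominated convergence. Example (d) has both properties.

### 4.4 Technical Challenges and Comparison with Existing Works

The proof in [Z] rests on its Lemmas 6–8 and 10–12. These use Hessian perturbation, covering nets, a decoupling lemma for Markovian data and a perturbation theorem for stationary laws. Three observations replace those tools.

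**No Hessian.** We need only the inner product of the mean update with the current error. Stationarity and Cauchy–Schwarz bound it from below.

**No comparison of stationary laws.** Deterministic policies either agree or differ by 1 somewhere. Inside the admissible ball, Assumption 3 therefore allows $\pi_t\ne\pi^\star$ only when $|w_t-w^\star|\ge1/(2C)$. Since $w_t$ converges geometrically, a trivial bound suffices for those steps.

**No uniform concentration.** One dimension-free moment inequality handles both updates. We convert moments into probabilities only at the end, which keeps $N$ independent of $T$.

## 5. Conclusions

The main theorem of [Z] omits the Bellman noise and is false as stated. After correcting the step size and the radius, a short argument gives the rate $1/T$ plus an unavoidable statistical term. The transfer bounds of [Z] use the original rate as an input and would need to be revisited. We do not treat them here.

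# Appendix

Appendix A collects three moment inequalities, and Appendix B gives the counterexamples. Appendix C proves Theorem 2 from three lemmas, which Appendix D proves. Appendix E proves Proposition 1, Corollary 1 and Theorem 3.

## A. Notations and preliminary results

Write $\|X\|_p=(\mathbb E|X|^p)^{1/p}$. Let $\|X\|_{p,t}$ be the same norm conditional on the history up to the first state of $\mathcal D_t$. Set
$$e_t=\theta_t-\bar\theta_t,\qquad v_t=w_t-w^\star,\qquad\zeta=\inf\{t:|\theta_t-\theta^\star|>R\},$$
where $\bar\theta_t=\theta^\star$ except in Theorem 3. In both settings $|e_{t+1}|\le|\theta_{t+1}-\bar\theta_t|$, and $|e_t|\le R$ for $t<\zeta$. Since $\xi\le G^2/4$, the choice of $t_0$ gives
$$3\eta_tG^4\le\xi,\qquad\eta_t\xi\le1/48.\tag{9}$$

Along a segment of weights, every preactivation is continuous and piecewise polynomial. Outside finitely many points it is either nonzero or locally zero, so the chain rule with $\sigma'(0)=0$ is valid. Hence
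$$\psi(\theta+e;z)-\psi(\theta;z)=\int_0^1J(\theta+ce;z)\,e\,dc.\tag{10}$$

**Lemma 1 (Smoothness).** *If $X,Y$ are bounded random vectors with $\mathbb E[Y|X]=0$, then $\|X+Y\|_p^2\le\|X\|_p^2+(p-1)\|Y\|_p^2$.*

*Proof.* We may assume $\|X\|_p>0$. The function $H(c)=\mathbb E|X+cY|^p$ is convex with $H'(0)=0$, so it is positive. By Hölder's inequality,
$$H''\le p(p-1)\,\mathbb E\big[|X+cY|^{p-2}|Y|^2\big]\le p(p-1)H^{1-2/p}\|Y\|_p^2 .$$
Since $p\ge2$, we have $(H^{2/p})''\le\frac2pH^{2/p-1}H''\le2(p-1)\|Y\|_p^2$. Integrate twice over $[0,1]$. ∎

**Lemma 2 (One batch).** *Let $s_0,\dots,s_N$ be a chain with fixed $s_0$ whose kernel $P$ satisfies Assumption 2. Let $F(s,s')$ be vector valued, with stationary mean $\bar F$ and conditional mean $f(s)=\mathbb E[F(s,s')|s]$. Suppose $|f|\le A$ and $|F|\le A+B$, where $B\ge0$. Then for every fixed vector $y$,*
$$\Big\|y-\frac1N\sum_{i<N}F(s_i,s_{i+1})\Big\|_p\le\sqrt{|y-\bar F|^2+\frac pN(6\tau A+B)^2}+\frac{4\tau A}N .$$

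*Proof.* The function $h=\sum_{k\ge0}(P^kf-\bar F)$ satisfies $|h|\le2\tau A$ and $h-Ph=f-\bar F$. Therefore
$$\Delta_i=F(s_i,s_{i+1})-\bar F+h(s_{i+1})-h(s_i)$$
are martingale differences with $|\Delta_i|\le6\tau A+B$. The vector to be bounded equals
$$\Big(y-\bar F-\frac1N\sum_{i<N}\Delta_i\Big)+\frac{h(s_N)-h(s_0)}N .$$
Apply Lemma 1 to the first term $N$ times, and then use the triangle inequality. ∎

**Lemma 3 (Summation).** *Let $Y_t,Z_t\ge0$ be adapted, and let $Y_0$ and $c_t$ be deterministic. If $\|Y_{t+1}\|_{p,t}\le\sqrt{Y_t^2+c_t^2}+Z_t$ for all $t$, then*
$$\|Y_T\|_p\le Y_0+\sum_{t<T}\|Z_t\|_p+\Big(\sum_{t<T}c_t^2\Big)^{1/2}.$$

*Proof.* The triangle inequalities in $L^p$ and $L^{p/2}$ give $\|Y_{t+1}\|_p\le\sqrt{\|Y_t\|_p^2+c_t^2}+\|Z_t\|_p$. Now use induction and the inequality $\sqrt{(x+y)^2+c^2}\le x+\sqrt{y^2+c^2}$ for $x\ge0$. ∎

## B. Proof of Theorem 1

*Proof.* Take states $\{1,2\}$, one action, $x\equiv1$ and $\psi(\theta)=\sigma(\theta)$. The next state is 2 with probability $u$, independently of the past. Let $\phi=s'/2$ and $w_0=w^\star=1$. Then
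$$\theta^\star=Q^\star=\frac{1+u}{2(1-\gamma)},\qquad\rho_1=1,\qquad\rho_2\ge\frac14 .$$
Assumption 2 holds with $\lambda=1$ and $\nu=1/2$. There is only one policy, so Assumption 3 holds for every $C>0$. In particular, the denominator in (1) can be made positive. Initialize at $\theta_0=3/(4(1-\gamma))$.

For part 1, take $u=1/2$ and $\gamma=0$. By induction, $\theta_T$ is positive and equals the average of all $NT$ observed values of $\phi$. By the central limit theorem, $4\sqrt{NT}(\theta_T-\theta^\star)$ tends in law to a standard normal variable. The claim follows because $\log^2T/\sqrt T\to0$.

For part 2, let $n=NT$ and $\delta=1/(4\sqrt n)$, and compare $u=1/2$ with $u=1/2+\delta$. The relative error of $\theta_0$ is at most $\delta$ in both problems. The $\chi^2$ divergence between the two laws of the data is
$$(1+4\delta^2)^n-1\le e^{1/4}-1 .$$
Their total variation distance is thus at most $\frac12\sqrt{e^{1/4}-1}<\frac13$. The two values of $\theta^\star$ differ by $1/(8(1-\gamma)\sqrt n)$. No estimate is at less than half this distance from both values, so the two failure probabilities sum to more than $2/3$. ∎

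**Examples without noise.** Each example has one action, $d=1$ and $w_0=w^\star=1$. Except in (c), there is one state, $K=1$ and $x=\phi=1$.

**(a) The stated step size.** Let $L=1$, $\gamma=1/2$ and $\theta_0>\theta^\star=2$. With $\eta_t=1/(t+1)$, we get $e_T=e_0\prod_{t=1}^T(1-\frac1{2t})\sim e_0/\sqrt{\pi T}$.

**(b) The step size in the proof of [Z].** Let $L=1$, $\gamma=0$, $\theta^\star=1$ and $c_N+C^\star=0.9$. That step size is then $10/(t+1)$. From the permitted start $1.1$, the iterates are $0.1$, $4.6$ and $-7.4$. The neuron is then inactive forever.

**(c) The radius.** Let $L=1$, $K=2$ and $\gamma=0$, with independent uniform states $x=s=\pm1$. Take $\theta^\star=(1,-\delta)$ with $0<\delta<1$, and $\phi=\psi(\theta^\star;s)$. Then $\rho_1=1/8$. At $\theta_0=(1-\delta,\delta)$, the residual vanishes for $x=1$ and the Jacobian vanishes for $x=-1$. The iterates never move, although $|e_0|=\sqrt5\,\delta$ is arbitrarily small.

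**(d) Depth.** Let $L=2$, $\gamma=0$ and $\theta^\star=(1,1)$. Each layer's Gram matrix equals 1. Yet every point of $\mathcal M=\{(c,1/c):c>0\}$ is fixed by the algorithm.

## C. Proof of Theorem 2

**Lemma 4 (Descent).** *If $t<\zeta$ and $\pi_t=\pi^\star$, the stationary mean $\bar g_t$ of $g_t$ satisfies $\langle e_t,\bar g_t\rangle\ge3\xi|e_t|^2$.*

**Lemma 5 (One step).** *If $t<\zeta$, then*
$$\|e_{t+1}\|_{p,t}\le\sqrt{(1-\eta_t\xi)^2|e_t|^2+4\eta_t^2S^2}+6\eta_tCG\Psi|v_t| .$$

**Lemma 6 (Reward mapping).** *For all $t$, $\|v_t\|_p\le\beta^t|v_0|$.*

*Proof of Theorem 2.* Let $Y_t=((t\wedge\zeta)+t_0)\,|e_{t\wedge\zeta}|$. Multiplying Lemma 5 by $t+t_0+1=1/(\xi\eta_t)$ gives, for $t<\zeta$,
$$\|Y_{t+1}\|_{p,t}\le\sqrt{Y_t^2+(2S/\xi)^2}+6CG\Psi|v_t|/\xi .$$
This also holds for $t\ge\zeta$, when $Y_{t+1}=Y_t$. By Lemmas 3 and 6, for every $T$,
$$\|Y_T\|_p\le t_0|e_0|+\frac{C_w|v_0|}\xi+\frac{2S\sqrt T}\xi\le b\sqrt{t_0(T+t_0)}.\tag{11}$$

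We next bound the probability of leaving the ball. For $k\ge0$, put $T_k=(4^{k+1}-1)t_0$. On the event $4^kt_0\le\zeta+t_0<4^{k+1}t_0$, we have $Y_{T_k}>4^kt_0R$. But (4) and (11) give $\|Y_{T_k}\|_p\le2^kt_0R/3$. Markov's inequality yields
$$\mathbb P(\zeta<\infty)\le\sum_{k\ge0}(3\cdot2^k)^{-p}\le2\cdot3^{-p}.$$

By Markov's inequality again, each of $Y_T\le3\|Y_T\|_p$ and $|v_T|\le3\|v_T\|_p$ fails with probability at most $3^{-p}$. The total failure probability is at most $4\cdot3^{-p}\le q^{-d}$. Outside these events, $Y_T=(T+t_0)|e_T|$, so (11) gives (5) and Lemma 6 gives (6).

Finally,
$$Q_T-Q^\star=(\psi(\theta_T;\cdot)-\psi^\star)^\top w^\star+\psi(\theta_T;\cdot)^\top v_T .$$
By (10), $|\psi(\theta_T;\cdot)-\psi^\star|\le G|e_T|$ and $|\psi(\theta_T;\cdot)|\le\Psi$. This proves (7). ∎

## D. Proof of lemmas in Appendix C

Drop the index $t$ from $e_t,\eta_t,g_t$, and put $u(z)=\psi(\theta_t;z)-\psi^\star(z)$. For $t<\zeta$, (10) gives $|u|\le G|e|$. If also $\pi_t=\pi^\star$, then
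$$g=J(\theta_t;z)^\top\big(u(z)-\gamma u(z')\big)+J(\theta_t;z)^\top\epsilon(s,s').\tag{12}$$
The first term has norm at most $2G^2|e|$. The second has norm at most $G\epsilon_{\max}$ and mean zero given $s$. In particular, $|\bar g|\le2G^2|e|$.

### D.1 Proof of Lemma 4

Take expectations over a stationary transition, so that $z$ and $z'$ have the same law. A prime denotes evaluation at $z'$. Let $\ell=J(\theta^\star;z)e$, so $|\ell|\le G|e|$. By (12),
$$\langle e,\bar g\rangle=\mathbb E\langle\ell,\ell-\gamma\ell'\rangle+\mathbb E\langle J(\theta_t;z)e-\ell,\ u-\gamma u'\rangle+\mathbb E\langle\ell,\ (u-\ell)-\gamma(u'-\ell')\rangle .$$
By Cauchy–Schwarz, the first term is at least $(1-\gamma)\mathbb E|\ell|^2\ge4\xi|e|^2$.

By the definition of $\omega$ and by (10), both $\mathbb E|J(\theta_t;z)e-\ell|$ and $\mathbb E|u-\ell|$ are at most $\omega|e|$. Each of the other two terms therefore has absolute value at most $2G\omega|e|^2\le\xi|e|^2/2$. ∎

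### D.2 Proof of Lemma 5

*Case $\pi_t=\pi^\star$.* Apply Lemma 2 with $y=e$, $F=\eta g$, $A=2\eta G^2|e|$ and $B=\eta G\epsilon_{\max}$. By (3),
$$\|e_{t+1}\|_{p,t}\le\sqrt{|e-\eta\bar g|^2+\eta^2(G^2|e|+S)^2}+\eta\xi|e|.\tag{13}$$
By Lemma 4 and (9), the expression under the root is at most
$$(1-6\eta\xi+6\eta^2G^4)|e|^2+2\eta^2S^2\le(1-2\eta\xi)^2|e|^2+2\eta^2S^2=:U^2 .$$
Since $|e|\le U/(1-2\eta\xi)$, the right side of (13) is at most $\frac{1-\eta\xi}{1-2\eta\xi}U$. The fraction is at most $\sqrt2$ by (9). Hence
$$\|e_{t+1}\|_{p,t}\le\sqrt{(1-\eta\xi)^2|e|^2+4\eta^2S^2}.$$

*Case $\pi_t\ne\pi^\star$.* Both policies are deterministic, so Assumption 3 gives $1\le C(R+|v_t|)$. Since $CR\le1/2$, we get $1\le2C|v_t|$. Moreover,
$$|g|\le G\big((1+\gamma)\Psi+\phi_{\max}\big)\le2G\Psi,\qquad\xi|e|\le G^2R\le G\Psi .$$
Therefore
$$|e_{t+1}|\le(1-\eta\xi)|e|+3\eta G\Psi\le(1-\eta\xi)|e|+6\eta CG\Psi|v_t|.\qquad∎$$

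### D.3 Proof of Lemma 6

Apply Lemma 2 with $y=v_t$, $F=\kappa\phi\phi^\top v_t$, $A=\kappa\phi_{\max}^2|v_t|$ and $B=0$. The eigenvalues of $\kappa\,\mathbb E_{\mu_t}[\phi\phi^\top]$ lie in $[\kappa\rho_2,1]$. Thus, by (3),
$$\|v_{t+1}\|_{p,t}\le\Big(1-\kappa\rho_2+10\tau\kappa\phi_{\max}^2\sqrt{p/N}\Big)|v_t|\le\beta|v_t| .$$
Take $L^p$ norms and iterate. ∎

## E. Additional proofs

### E.1 Proof of Proposition 1

Suppose $L\ge2$. Replacing $(W_1,W_2)$ by $(cW_1,W_2/c)$ with $c>0$ leaves the network unchanged. Hence $J(\theta^\star;z)$ annihilates $(W_1^\star,-W_2^\star,0,\dots,0)$. If this vector is zero, then $J(\theta^\star;z)=0$. In either case $\rho_1=0$.

So $L=1$. Let $\theta^k$ be the $k$-th neuron and $V_k$ the $k$-th column of $V$. Then
$$J(\theta;z)\alpha=\sum_kV_k\,\mathbf 1\{\langle\theta^k,x\rangle>0\}\,\langle\alpha^k,x\rangle ,$$
so $G=K^{-1/2}$ is a valid bound. Since $\rho_1>0$, no $V_k$ and no $\theta^{\star k}$ vanishes. Let $\delta_k$ be the $\mu^\star$-probability that the $k$-th indicator differs between $\theta$ and $\theta^\star$. Then
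$$\mathbb E_{\mu^\star}\big|(J(\theta;z)-J(\theta^\star;z))\alpha\big|\le\frac1K\sum_k\delta_k|\alpha^k|.\tag{14}$$

Differentiability at $\theta^\star$ implies that, almost surely, $x=0$ or $\langle\theta^{\star k},x\rangle\ne0$. Hence $\delta_k\le\mathbb P(0<|\langle\theta^{\star k},x\rangle|\le R)$, which tends to zero with $R$. Every small radius is therefore admissible.

Now assume rotation invariance, and put $c=|\theta^k-\theta^{\star k}|/m$. If $c<1$, the angle between the two neurons is at most $\arcsin c$, so $\delta_k\le(\arcsin c)/\pi\le c$. If $c\ge1$, then $\delta_k\le c$ trivially. Cauchy–Schwarz in (14) gives $\omega\le R/(Km)$, so (2) is admissible. ∎

### E.2 Proof of Corollary 1

Here $S=0$, and each of the other two terms of $b$ is at most $R/12$. Also $t_0\le4G^4/\xi^2+12C_w|v_0|/(\xi R)$, so
$$\xi t_0|e_0|\le\frac{G^4R}{3\xi}+C_w|v_0|\le\frac m{12\sqrt K}+C_w|v_0| .$$
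Substitute this into (5). ∎

### E.3 Proof of Theorem 3

For $t<\zeta$, the segment from $\bar\theta_t$ to $\theta_t$ lies within distance $2R$ of $\theta^\star$. Condition (8) supplies the inequality $(1-\gamma)\mathbb E|\ell|^2\ge4\xi|e|^2$ in Lemma 4. Thus Lemmas 4–6 and (11) hold with the same proofs. Only the bound on the exit probability changes.

Let $D_t=|\theta_{t\wedge\zeta}-\theta^\star|$. If $t<\zeta$ and $\pi_t=\pi^\star$, apply Lemma 2 as in (13), but with $y=\theta_t-\theta^\star$:
$$\|D_{t+1}\|_{p,t}\le\sqrt{(D_t+2\eta_tG^2|e_t|)^2+\eta_t^2(S+G^2|e_t|)^2}+\eta_t\xi|e_t|\le\sqrt{D_t^2+\eta_t^2S^2}+3\eta_tG^2|e_t| .$$
The last step uses the triangle inequality in $\mathbb R^2$ and $\sqrt5+1/4<3$. If $t<\zeta$ and $\pi_t\ne\pi^\star$, the second case of Lemma 5 gives $D_{t+1}\le D_t+4\eta_tCG\Psi|v_t|$. If $t\ge\zeta$, then $D_{t+1}=D_t$.

By (11), $\|e_t\mathbf 1\{t<\zeta\}\|_p\le b\sqrt{t_0/(t+t_0)}$. We also have
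$$\sum_t\eta_t^2\le\frac1{\xi^2t_0},\qquad\sum_{n\ge t_0}\frac1{(n+1)\sqrt n}\le\sum_{n\ge t_0}\Big(\frac2{\sqrt n}-\frac2{\sqrt{n+1}}\Big)=\frac2{\sqrt{t_0}} .$$
Lemmas 3 and 6 now give
$$\|D_T\|_p\le b+\frac{6G^2b}\xi\le\frac{7G^2b}\xi\le\frac R3 .$$
Hence $\mathbb P(\zeta\le T)=\mathbb P(D_T>R)\le3^{-p}$. The rest of the proof of Theorem 2 applies on the event $\zeta>T$. ∎
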